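\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\rows}{rows}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{High-Girth Matrices with Optimal Overhead\\ over All Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a high-girth matrix, a random set of columns almost as numerous as the rows is linearly independent with high probability. Abbe and Wigderson constructed explicit $0/1$ matrices with $n$ columns that have this property over every field, using $o(n)$ more rows than sampled columns. This paper reduces the excess to the optimal order. For $k$ proportional to $n$, a deterministic polynomial-time algorithm outputs a $(k+u)\times n$ matrix with $0/1$ entries in which $k$ random columns are independent over any given field with probability $1-O(e^{-cu})$, and over all fields at once with probability $1-O(n^3e^{-cu})$. A variant gives a single $0/1$ matrix whose probability of independence matches asymptotically that of a uniformly random matrix in every characteristic. Applications are given to erasure codes over arbitrary abelian groups and to sparse recovery.
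\end{abstract}

\section{Introduction}
Take a matrix with $m$ rows and $n$ columns, and draw $k$ of the columns at random, with $k/n$ bounded away from $0$ and $1$. How large must the \emph{overhead} $m-k$ be for these columns to be linearly independent with high probability? If the entries may be taken from a field with at least $n$ elements, a Vandermonde matrix needs no overhead. The question is harder if the entries must be $0$ and $1$, and harder again if one matrix has to serve for every field.

Random $0/1$ matrices indicate what to hope for. Over the reals they need no overhead, by a theorem of Koml\'os \cite{komlos}. Over $\F_p$ they have full rank about as often as uniform matrices do \cite{crr}. With small overhead they even have full rank modulo all primes simultaneously \cite{np,nw}. None of this identifies a particular matrix.

Abbe and Wigderson \cite{aw} obtained explicit $0/1$ matrices with overhead $o(n)$ over every field, by selecting rows of the Sierpinski matrix. Sharper bounds have since been proved over $\F_2$, as bounds on the gap to capacity of codes for the erasure channel. For polar codes \cite{arikan}, successive decoding needs an overhead of about $n^{0.72}$ \cite{hau}. Large kernels reduce this to $n^{1/2+\e}$ \cite{fhmv,gry}. Reed--Muller codes achieve capacity \cite{kkmpsu}, and Hassani, Kudekar, Mondelli and Urbanke \cite{hkmu} recently bounded their overhead by $n^{1/2+o(1)}$. These binary results transfer to characteristic zero, since an odd determinant is nonzero, but not to odd characteristic. They also stop at $\sqrt n$, the size of the fluctuations in the number of erasures.

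In this paper we construct explicit $0/1$ matrices whose overhead does not grow with $n$. For failure probability $\delta$, one matrix has overhead $O(\log(1/\delta))$ over each field. Overhead $O(\log(n/\delta))$ suffices for the sampled columns to be independent over all fields \emph{simultaneously}, that is, to have a left inverse with integer entries (Theorem~\ref{main}). These bounds hold for $\delta$ as small as $e^{-cn}$. The first is optimal up to a constant factor, and so is the second when $\delta\le 1/n$. We also construct a single $m\times n$ matrix in which, for every $u$ and every prime $p$, a random set of $m-u$ columns is independent in characteristic $p$ with probability
\[
\prod_{i>u}(1-p^{-i})+o(1),
\]
and in which almost all $m\times m$ submatrices are invertible over the reals (Theorem~\ref{law}).

The construction draws on the randomness of the column sample. A parity check is attached to a small group of new columns, and it takes effect only if no column of the group is sampled. A deterministic matrix can thus impose random checks, and random checks work over every field. The new columns bring dependencies of their own, which we compress with Sierpinski blocks of constant size. Each round of this procedure halves the number of unresolved coordinates.

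Several ideas are borrowed. The Sierpinski blocks are those of \cite{aw}. Cascades of shrinking size appear in Tornado codes \cite{lmss}, and Gabizon, Raz and Shaltiel \cite{grs} used part of a random source as the seed for the rest. Our treatment of exceptional primes follows \cite{np,nw}. The use of minimum distance to sharpen an erasure threshold goes back to Tillich and Z\'emor \cite{tz}.

\section{Overhead of High-Girth Matrices}
\subsection{Notation}
We fix $\alpha\in(0,1/2)$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\alpha$, and they may change from line to line. Logarithms are in base $2$. \emph{Explicit} means computable in deterministic polynomial time.

As in \cite{aw}, $A[S]$ consists of the columns of $A$ with index in $S$. A Ber$(s)$ set contains each index independently with probability $s$. We write $A\langle k\rangle$ for $A[S]$ with $S$ uniform among the sets of size $k$. A \emph{list} may have repeated members.

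The rank of an integer matrix depends only on the characteristic of the field, so it suffices to consider $\QQ$ and the fields $\F_p$. In characteristic zero we put $p=\infty$ and $p^{-i}=0$. Two elementary facts are used throughout.
\begin{itemize}
\item[(F1)] A $0/1$ matrix with $r$ rows has the same rank over $\F_p$ as over $\QQ$, except for at most $r^2$ \emph{exceptional} primes, all at most $r!$. Indeed, these primes divide a fixed nonzero minor.
\item[(F2)] Over any field $\F$, a subspace of codimension $j$ in $\F^r$ contains at most a fraction $2^{-j}$ of $\{0,1\}^r$ \cite{odlyzko}. Indeed, some $r-j$ coordinates determine its elements.
\end{itemize}

\subsection{Overhead}
\begin{Def}
Let $A$ have $k+u$ rows. We call $u$ the \emph{overhead} of $A$ at size $k$. Its \emph{failure probability} over $\F$ is the probability that the columns of $A\langle k\rangle$ are dependent over $\F$.
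\end{Def}
If $k/n\to s$, the overhead is $o(n)$ and the failure probability vanishes, then the matrices are $s$-high-girth in the sense of \cite{aw}.

\begin{ex}
For a uniformly random matrix over $\F_p$, the average failure probability is $1-\prod_{i=u+1}^{k+u}(1-p^{-i})$.
\end{ex}

\begin{ex}
A block-diagonal matrix with two Vandermonde blocks of equal size needs overhead of order $\sqrt n$, because the sample does not split evenly between the blocks. To do better, a shortage of equations in one place must be able to draw on a surplus in another.
\end{ex}

The exponential decay in the first example cannot be improved.

\begin{lem}\label{lower}
If $u+1\le\min\{k/2,(n-k)/8\}$, then every $(k+u)\times n$ matrix over $\F_2$ has failure probability at least $8^{-u-1}$.
\end{lem}
The proof is in the Appendix.

\section{Explicit construction with small overhead}
Lemmas~\ref{sampling}, \ref{halving} and \ref{cascade} below form the core of the argument and are proved in Section~\ref{proofs}. The other lemmas are proved in the Appendix.

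\subsection{Sierpinski blocks}
Let $G_b=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes\log b}$. We use polarization only at constant length, in the following form.

\begin{lem}\label{blocks}
Let $\kappa>0$ and let $g$ be a power of $2$. There is a power of two $b\ge g$, depending only on $\kappa$ and $g$, with the following property. Let $J$ either have no rows, or have as rows the indicators of the residue classes modulo $b/g$ in $[b]$. For every $s\in[0,1]$ one can choose row submatrices $Q,Q'$ of $G_b$, where $Q'$ has at most $\kappa b$ rows, such that a \emph{Ber}$(s)$ set $T\subseteq[b]$ is \emph{good} with probability at least $1-\kappa$. Here good means that, over every field,
\begin{itemize}
\item[(i)] $\mu J[T]+\nu Q[T]=0$ implies $\nu=0$;
\item[(ii)] no nonzero vector supported on $T$ is annihilated by all of $J$, $Q$ and $Q'$.
\end{itemize}
\end{lem}
The residue classes have $g$ elements each, and we call them \emph{groups}.

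\subsection{Test vectors}
A vector $y$ \emph{detects} a vector $v$ if $y\cdot v\neq0$. It detects a subspace if it detects some element of it. We need short lists of $0/1$ vectors that detect well over every field. Thorup \cite{thorup} gave lists of quadratic length that detect each nonzero vector with constant probability. Here the length has to be linear.

\begin{lem}\label{detect}
\emph{(a)} There is an absolute constant $C_0$ such that, for each power of two $N$, there is an explicit list $\cL_N$ of $C_0N$ vectors in $\{0,1\}^N$ with the following property. Over every field, each nonzero vector is detected by at least a third of $\cL_N$.

\emph{(b)} Fix $0<\e\le1$ and a constant $R$ that is large enough in terms of $\e$. For all $N\le RM$ there is an explicit list of $M$ vectors in $\{0,1\}^N$ with the following property. Over every field, each nonzero vector of weight at most $M/R^{\e}$ is detected by at least $M/12$ of them.
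\end{lem}

\begin{lem}\label{spread}
Fix a sufficiently small power of two $\eta$. For all large $P$ there is an explicit list of $4\eta^{-4}P$ vectors in $\{0,1\}^P$ such that, over every field, each subspace of dimension at least $\eta P$ is detected by at least a fraction $1-\eta$ of the list.
\end{lem}

From now on, $\cF$ denotes either a single prime field or the family of all prime fields. It enters the analysis only, and never the construction. The next lemma describes the effect of sampling from a list.

\begin{lem}\label{sampling}
Let $B$ be a $0/1$ matrix with $r$ rows and let $\cL$ be a list in $\{0,1\}^r$. Suppose that over each field in $\cF$ the left kernel of $B$ has dimension at most $d_0$, and each of its subspaces of dimension greater than $d_1$ is detected by at least a fraction $\gamma$ of $\cL$. Append to $B$, as columns, either $\lambda$ independent uniform members of $\cL$, or each member independently with probability $\lambda/|\cL|$. Then for $x\ge1$, except with probability $\Lambda_0e^{-x^2/(2\lambda)}$, the new left kernel has dimension at most
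\[
\max\{d_1,\ d_0-\gamma\lambda+4x\}
\]
over every field in $\cF$. Here $\Lambda_0=2$ for a single field and $\Lambda_0=(\lambda+2)(r^2+1)$ for all fields.
\end{lem}
In the cascade below, $r$ and $\lambda$ are $O(n)$. We therefore put $\Lambda=1$ for a single field and $\Lambda=n^3$ for all fields.

\subsection{Cascade matrices}
\begin{Def}
Let $H$ be a $0/1$ matrix with a distinguished set $\Pi$ of columns, called \emph{ports}. The pair $(H,\Pi)$ is \emph{sound} for a set $S$ of columns if, over every field in $\cF$, the rows of $H[S]$ are independent and the columns of $H[S\setminus\Pi]$ are independent.
\end{Def}
For a sound pair, $\ker H[S]$ has dimension $v=|S|-\rows(H)$ and projects injectively to the port coordinates. In particular $0\le v\le|\Pi|$. Thus no row is wasted, and all remaining dependencies can be seen on the ports.

The \emph{halving step} takes as input a pair $(H,\Pi)$, where $P=|\Pi|$ is a large power of $2$, a density $s\in[\alpha,1-\alpha]$, and an estimate $v_0\in[0,P]$ of $v$. Let $\eta$ be a power of $1/16$, small enough in terms of $\alpha$. Let $g$ be the least power of $2$ with $(1-\alpha)^g\le\eta^5/8$, and put
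\[
\sigma=\eta^{1/2},\qquad K=\eta^{1/4}P,\qquad \theta=(1-s)^g,\qquad \theta^+=\theta/(1-\sigma).
\]
So $\theta$ is the probability that a Ber$(s)$ set misses a given group. The step has four ingredients.

\begin{enumerate}
\item \emph{Checks.} The matrix $Y_1$ has as its $N_1$ rows several copies of the list of Lemma~\ref{spread}. The matrix $Y_2$ has as its $N_2$ rows several copies of $\cL_P$. Both act on the ports of $H$ and are zero on its other columns. The numbers of copies are chosen so that
\begin{equation}\label{copies}
v_0-\eta P\le\theta^+N_1\le v_0,\qquad 9\sigma P\le\theta N_2\le10\sigma P.
\end{equation}
This is possible because one copy adds at most $\eta P$ to $\theta^+N_1$ or to $\theta N_2$. Since $g=O(\log(1/\eta))$ and $\theta\ge\alpha^g$, we have $g(N_1+N_2)\le RP$ with $R=\eta^{-a}$. The integer $a$ depends on $\alpha$ but not on $\eta$.

\item \emph{Auxiliary columns.} There are $RP$ of these. By Lemma~\ref{detect}(b), there is a matrix $D$ with $K/2$ rows on these columns that annihilates no nonzero vector of weight at most $K'$. Here $K'\le K$ is a positive constant multiple of $P$.

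\item \emph{Blocks.} Apply Lemma~\ref{blocks} with $\kappa=K'/(4RP)$, and cut the auxiliary columns into blocks of length $b$. Use the version with groups on the first $g(N_1+N_2)/b$ blocks, and the version without groups on the others. The rows of $J_1$ are the indicators of the first $N_1$ groups, and those of $J_2$ are the indicators of the other $N_2$ groups. Let $\bar Q$ be the direct sum of the matrices $Q$. Let $\bar D$ be the direct sum of the matrices $Q'$, stacked on $D$. It has at most $K$ rows.

\item \emph{New ports.} For $i=1,\dots,4$, the matrix $E_i$ has $P/8$ columns, and its height, at most $RP$, is dictated by \eqref{step} below. Every nonzero vector of weight at most $K$ is detected by at least a twelfth of its columns. For small $\eta$, such matrices are given by Lemma~\ref{detect}(b) with $8R$ for $R$ and $\e=1/(8a)$, since $(P/8)/(8R)^{\e}\ge\eta^{1/8}P/16\ge K$.
\end{enumerate}
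The output is the $0/1$ matrix
\begin{equation}\label{step}
H'=\begin{pmatrix}
H&0&0&0&0&0\\
Y_1&J_1&E_1&0&0&0\\
Y_2&J_2&0&E_2&0&0\\
0&\bar Q&0&0&E_3&0\\
0&\bar D&0&0&0&E_4
\end{pmatrix},
\end{equation}
whose last $P/2$ columns form the new port set $\Pi'$. It has $(R+1/2)P$ more columns than $H$, and $O(P)$ more rows.

\begin{lem}\label{halving}
Let $P$ be a sufficiently large power of $2$, and suppose that the matrices below have at most $n$ columns.

\emph{(a)} Let $(H,\Pi)$ be sound for $S$, with $|v-v_0|\le\eta P$. If $T$ is a \emph{Ber}$(s)$ set of new columns, then $(H',\Pi')$ is sound for $S\cup T$ except with probability $C\Lambda e^{-cP}$.

\emph{(b)} Fix a constant $R'$. For each $N_0\le R'P$ there is an explicit pair with $N_0+P/2$ columns and $P/2$ ports that is sound for a \emph{Ber}$(s)$ set except with probability $C\Lambda e^{-cP}$. In this part the constants also depend on $R'$.
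\end{lem}

We start from the pair in (b) and halve repeatedly. The estimates $v_0$ have to become more accurate as $P$ decreases. This is possible because the total size of the sample is fixed, so the uncertainty in $v$ comes only from the few columns not yet used. The next lemma allows $t$ columns to be kept in reserve.

\begin{lem}\label{cascade}
There are constants $\beta,P_0>0$ such that the following holds for large $n$. Let $s\in[\alpha,1-\alpha]$, let $P\in[P_0,\beta n]$ be a power of $2$, and let $0\le t\le\min\{P^{3/2},n/4\}$ be an integer. There is an explicit pair with column set $\Omega=[n-t]$ and $P$ ports with the following property. If $|k-sn|\le\beta P$ and $S$ is a uniform $k$-subset of $[n]$, then the pair is sound for $S\cap\Omega$ except with probability
\[
C\Lambda\exp\bigl(-cP^2/(P+t)\bigr).
\]
\end{lem}

This gives the main result.

\begin{thm}\label{main}
For each $\alpha\in(0,1/2)$ there are $c,C>0$ and a deterministic polynomial-time algorithm with the following property. Given integers $n$, $k\in[\alpha n,(1-\alpha)n]$ and $0\le u\le n$, it outputs $A\in\{0,1\}^{(k+u)\times n}$ such that
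\begin{align}
\pp\{A\langle k\rangle\text{ has dependent columns over }\F\}&\le Ce^{-cu}\quad\text{for every field }\F,\label{one}\\
\pp\{A\langle k\rangle\text{ has dependent columns over some field}\}&\le Cn^3e^{-cu}.\label{all}
\end{align}
\end{thm}
\begin{proof}
For bounded $u$ the bounds are vacuous if $C$ is large, so assume that $u$ is large. Apply Lemma~\ref{cascade} with $s=k/n$, $t=0$, and $P$ the largest power of $2$ not exceeding $\min\{u,\beta n\}$. Then $P\ge cu$. We may assume that the resulting matrix $H$ has at most $k$ rows, since otherwise it is never sound and the bounds are again vacuous.

Append one unit row for each port, and pad with zero rows to obtain a matrix $A$ with $k+u$ rows. A vector in $\ker A[S]$ lies in $\ker H[S]$ and vanishes on the ports, so it is zero if the pair is sound for $S$. The two choices of $\cF$ give \eqref{one} and \eqref{all}.
\end{proof}

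\subsection{A terminal block}
The unit rows in this proof waste up to $P$ equations. If $P$ grows slowly, we can instead close the cascade with a small block found by exhaustive search. The block has to work for every subspace that the cascade may leave on the ports.

\begin{lem}\label{terminal}
Let $P$ be a large power of $4$, let $t=P^{3/2}$, and let $\alpha t/2\le r\le(1-\alpha/2)t$. In time $2^{O(t^2)}$ one can find $\Phi\in\{0,1\}^{r\times t}$ with the following property. Let $\F$ be a prime field of characteristic $p$, let $V\subseteq\F^r$ be a subspace supported on the first $P$ coordinates, and let $0\le u\le\log t$. Then the columns of $\Phi\langle r-\dim V-u\rangle$ are independent modulo $V$ with probability
\[
\prod_{i>u}(1-p^{-i})+O(t^{-1/8}\log t).
\]
\end{lem}

\begin{thm}\label{law}
For $m\in[\alpha n,(1-\alpha)n]$ there is an explicit $A\in\{0,1\}^{m\times n}$ such that, for every field $\F$, of characteristic $p$, and every $0\le u\le m$,
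\[
\Bigl|\pp\{A\langle m-u\rangle\text{ has independent columns over }\F\}-\prod_{i>u}(1-p^{-i})\Bigr|\le C(\log n)^{-1/17}.
\]
In particular, all but a vanishing fraction of its $m\times m$ submatrices are invertible over $\mathbb R$.
\end{thm}
The proof is given in Section~\ref{proofs}.

\begin{remark}
The constants are very large, and the matrix of Theorem~\ref{main} depends on $u$. We do not know whether the factor $n^3$ in \eqref{all} can be removed, or whether the error in Theorem~\ref{law} can be made polynomially small.
\end{remark}

\section{Applications of matrices with small overhead}
\subsection{Erasures over abelian groups}
A $0/1$ matrix $A$ with $m$ rows defines a code $\{x\in\Gamma^n:Ax=0\}$ over any abelian group $\Gamma$, as in black-box secret sharing \cite{cf}. For finite $\Gamma$ the code has at least $|\Gamma|^{n-m}$ words. If the columns of $A[S]$ are independent over every field, then the Smith normal form gives, in polynomial time, an integer matrix $B$ with $BA[S]=I$. The erased symbols are then recovered as
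\[
x_S=-BA[S^c]x_{S^c},
\]
and this formula is the same for every $\Gamma$.

Suppose now that symbols are erased independently with a fixed probability $s\in(0,1)$. By \eqref{all} and monotonicity, this decoder fails with probability at most
\begin{equation}\label{iid}
\pp\{\mathrm{Bin}(n,s)>k\}+Cn^3e^{-cu}.
\end{equation}
The first term is the failure probability of an MDS code with $k$ checks, and no matrix with $k$ rows does better over any field. For a fixed target $\delta\in(0,1)$, the Berry--Esseen theorem shows that
\[
m=sn+z_\delta\sqrt{ns(1-s)}+O(\log n)
\]
rows suffice, where $z_\delta$ is the upper $\delta$-quantile of the standard normal law. Both leading terms are optimal for linear codes.

With $k=\lceil(s+\e)n\rceil$ and $u=\lceil\e n\rceil$, for a small fixed $\e>0$, the bound \eqref{iid} is exponentially small in $n$. The failure probability $2^{-n^{0.49}}$ considered in \cite{aw} is reached with $sn+O(n^{0.745})$ rows. Unlike \cite{aw}, we do not obtain a decoder running in time $O(n\log n)$.

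\subsection{Sparse recovery}
Let $x\in\mathbb R^n$ have a uniformly random support $S$ of size $k$. Suppose that, given $S$, its nonzero values have a joint density. Apply Theorem~\ref{main} at size $k+1$ with a suitable $u=O(\log n)$. By \eqref{one} and a union bound, with probability $1-1/n$ the columns of $A[S\cup\{j\}]$ are independent for every $j\notin S$.

In that event, the span of any other set of $k$ columns meets the span of $A[S]$ in a proper subspace, which contains $Ax$ with probability zero. Hence $k+O(\log n)$ explicit $0/1$ measurements determine $x$ among all $k$-sparse vectors with high probability. This concerns uniqueness only, and not stability or efficient recovery.

\section{Main proofs}\label{proofs}
\begin{proof}[Proof of Lemma~\ref{sampling}]
First append $\ell\le\lambda$ independent uniform members of $\cL$, one at a time. Let $X_\F(i)$ be the dimension of the left kernel after $i$ steps. It never increases, and while it exceeds $d_1$ it drops with conditional probability at least $\gamma$ at each step. Let $i\le i'$ and condition on the first $i$ steps. Comparison with a binomial variable and Hoeffding's inequality give
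\begin{equation}\label{walk}
X_\F(i')\le\max\{d_1,\ X_\F(i)-\gamma(i'-i)+x\}
\end{equation}
except with probability $e^{-2x^2/\lambda}$. For a single field, take $(i,i')=(0,\ell)$.

For all fields, require \eqref{walk} over $\QQ$ for each pair $(0,i)$. Require it also over $\F_p$ for each pair $(i,\ell)$ and each prime $p$ that is exceptional after $i$ steps. These primes are determined by the first $i$ steps, so by (F1) the union bound has at most $(\ell+1)(r^2+1)$ terms. A prime that is never exceptional behaves like $\QQ$, and one that is exceptional at time $0$ is covered directly. If $p$ is first exceptional at time $i\ge1$, then
\[
X_{\F_p}(i)\le X_{\QQ}(i-1)\le\max\{d_1,\ d_0-\gamma(i-1)+x\}.
\]
Either $X_{\F_p}(i)\le d_1$ already, or we apply \eqref{walk} from time $i$. In all cases $X_\F(\ell)\le\max\{d_1,d_0-\gamma\ell+3x\}$. This proves the version with independent draws.

For the other version, draw a Poisson number of uniform members, with mean $\lambda$. Each member is then hit independently with probability $1-e^{-\lambda/|\cL|}\le\lambda/|\cL|$, so the draws can be coupled to lie in the Bernoulli sample. Except with probability $e^{-x^2/(2\lambda)}$, there are at least $\ell=\max\{0,\lceil\lambda-x\rceil\}$ draws. Apply the bound above to the first $\ell$ of them.
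\end{proof}

\begin{proof}[Proof of Lemma~\ref{halving}]
We first prove (a). Call an event \emph{likely} if it fails with probability at most $C\Lambda e^{-cP}$. All linear algebra is over each field in $\cF$. Let $Z_i\subseteq[N_i]$, for $i=1,2$, index the groups that $T$ misses. These are Ber$(\theta)$ sets, independent of each other and of $T\cap\Pi'$. A superscript on a matrix will select rows.

\emph{Step 1: three likely events.} By Hoeffding's inequality, it is likely that
\begin{itemize}
\item[(A)] the blocks on which $T$ is not good cover at most $2\kappa RP=K'/2$ columns;
\item[(B)] $|Z_2|\le11\sigma P\le K$.
\end{itemize}
It is also likely that
\begin{itemize}
\item[(C)] for each $i$, every nonzero $\mu$ with $\mu E_i[T]=0$ has weight greater than $K$.
\end{itemize}
To see this, fix a set of at most $K$ rows of $E_i$. Apply Lemma~\ref{sampling} to these rows, starting with no columns, with $d_0=K$, $d_1=0$, $\gamma=1/12$, $\lambda=sP/8$ and $x=sP/800$. For small $\eta$ we have $d_0-\gamma\lambda+4x<0$. So the rows are independent in $E_i[T]$ except with probability $C\Lambda e^{-\alpha P/160000}$. The number of sets of rows is at most
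\[
(eRP/K)^K=(e\eta^{-a-1/4})^{\eta^{1/4}P},
\]
which is less than $e^{\alpha P/320000}$ for small $\eta$. This proves (C).

In the remaining applications of Lemma~\ref{sampling} we take $x=\eta P$, and $\lambda$ is always $O(P)$.

\emph{Step 2: the active checks remove the old kernel.} We claim that it is likely that
\begin{equation}\label{inj}
\ker H[S]\cap\ker Y_1^{Z_1}[S]\cap\ker Y_2^{Z_2}[S]=0.
\end{equation}
Put $\lambda^+=\theta^+N_1$. By \eqref{copies}, $\lambda^+\le P$ and $v-2\eta P\le\lambda^+\le v+\eta P$. Since $\ker H[S]$ projects injectively to the ports, Lemmas~\ref{detect}(a) and \ref{spread} apply to its subspaces.

Use the transpose of Lemma~\ref{sampling} with $d_0=v$, $d_1=\eta P$, $\gamma=1-\eta$ and $\lambda=(1-\sigma)\lambda^+$. It is likely that the rows indexed by $Z_1$ leave a kernel of dimension at most $7\eta P+\sigma P\le2\sigma P$. Use it again for $Z_2$, with $d_1=0$, $\gamma=1/3$ and $\lambda\ge9\sigma P$. Since $2\sigma P-3\sigma P+4\eta P<0$, we obtain \eqref{inj}.

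\emph{Step 3: the active checks of $Y_1$ are independent.} For $Z\subseteq[N_1]$, let
\[
M(Z)=\begin{pmatrix}H[S]&0\\ Y_1^Z[S]&E_1^Z[T]\end{pmatrix}.
\]
We claim that it is likely that $M(Z_1)$ has independent rows. This event depends only on $Z_1$ and $T\cap\Pi'$. We may therefore generate $Z_1$ from a Ber$(\theta^+)$ set $Z^+$ by deleting each element independently with probability $\sigma$.

As in Step~2, but with $\lambda=\lambda^+$, it is likely that the first column block of $M(Z^+)$ has rank at least $|S|-7\eta P$. It is also likely that $|Z^+|\le v+2\eta P$. The matrix $M(Z^+)$ has $|S|-v+|Z^+|$ rows, so its left kernel then has dimension at most $9\eta P$.

Condition on $Z^+$ and $T\cap\Pi'$ satisfying these events and (C). A nonzero vector in the left kernel is nonzero on $Z^+$, because $H[S]$ has independent rows. By (C), it has more than $K$ nonzero entries there. Deleting a row has the same effect on the left kernel as appending the corresponding unit column. If the left kernel is not already zero, apply Lemma~\ref{sampling} to the unit columns indexed by $Z^+$, with $d_1=0$, $\gamma=K/|Z^+|$ and $\lambda=\sigma|Z^+|$. The claim follows, because
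\[
9\eta P-\sigma K+4\eta P=(13\eta-\eta^{3/4})P<0.
\]

\emph{Step 4: soundness.} Assume all the events above. Consider a vector in $\ker H'$ supported on $(S\cup T)\setminus\Pi'$, with part $y$ on the old columns and part $z$ on the auxiliary columns. We have $Hy=0$. Since $z$ vanishes on the groups missed by $T$, also $Y_1^{Z_1}y=0$ and $Y_2^{Z_2}y=0$. Hence $y=0$ by \eqref{inj}. Now $z$ is annihilated by $J_1$, $J_2$, $\bar Q$ and $\bar D$. By Lemma~\ref{blocks}(ii) it vanishes on the good blocks, so by (A) its weight is at most $K'$. As $Dz=0$, we get $z=0$.

Next let $(\mu_0,\dots,\mu_4)$ be in the left kernel of $H'[S\cup T]$, split according to \eqref{step}. By (C), each of $\mu_1,\dots,\mu_4$ is zero or has weight greater than $K$. Since $\bar D$ has at most $K$ rows, $\mu_4=0$. Lemma~\ref{blocks}(i) then shows that $\mu_3$ vanishes on the rows of the good blocks. By (A) its weight is at most $K$, so $\mu_3=0$. A sampled column in a group now forces the entry of $\mu_1$ or $\mu_2$ belonging to that group to vanish. Thus $\mu_i$ is supported on $Z_i$ for $i=1,2$, and (B) gives $\mu_2=0$. Finally $(\mu_0,\mu_1)$ is in the left kernel of $M(Z_1)$, which is zero by Step~3. This proves (a).

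For (b), use only the last two row blocks of \eqref{step}, with $N_0$ auxiliary columns, no groups, and the same $P/2$ ports. Take $K$ to be a constant multiple of $P$, small enough in terms of $R'$ for Lemma~\ref{detect}(b) and the proof of (C) to apply. Choose $D$, $K'$, $\kappa$ and $b$ as before, with $R'$ for $R$. Fewer than $b\le K'/2$ auxiliary columns are left over after cutting into blocks, and we count them with the blocks that are not good. Then (A), (C) and Step~4 give the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cascade}]
Let $P_1$ be the largest power of $2$ with $(2R+1)P_1\le n/4$. For small $\beta$ we have $P\le P_1$. Put $P_j=2^{1-j}P_1$ and define $h$ by $P_h=P$. The halving steps from $P_1$ to $P_h$ use at most $n/4$ columns in total. Give the other columns of $\Omega$ to a pair $(H_1,\Pi_1)$ with $P_1$ ports from Lemma~\ref{halving}(b). The constant $R'$ needed here depends only on $R$.

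Let $\Omega_j$ be the column set of $H_j$, and let $n_j=n-|\Omega_j|$. Obtain $(H_{j+1},\Pi_{j+1})$ by the halving step, with $v_0$ the point of $[0,P_j]$ nearest to $s|\Omega_j|-\rows(H_j)$. For $j<h$ we have
\[
P_j\le n_j\le(2R+1)P_j+t=O(P_j^{3/2}).
\]
Let $\ell_j=|S\setminus\Omega_j|$. Its mean is within $\beta P$ of $sn_j$. By Hoeffding's inequality for sampling without replacement,
\begin{equation}\label{typical}
|\ell_j-sn_j|\le2\beta P_j
\end{equation}
except with probability $2\exp(-2\beta^2P_j^2/n_j)$.

Condition on a value of $S\cap\Omega_j$ for which $(H_j,\Pi_j)$ is sound and \eqref{typical} holds. Then $v=k-\ell_j-\rows(H_j)$ lies in $[0,P_j]$, and so $|v-v_0|\le3\beta P_j\le\eta P_j$ for small $\beta$. The rest of $S$ is a Ber$(s)$ subset of $n_j$ columns, conditioned to have size $\ell_j$. The standard lower bound for a binomial probability gives
\[
\pp\{\mathrm{Bin}(n_j,s)=\ell_j\}\ge\frac1{n_j+1}\exp\Bigl(-\frac{(\ell_j-sn_j)^2}{s(1-s)n_j}\Bigr)\ge\frac{e^{-4\beta^2P_j/\alpha^2}}{n_j+1}.
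\]
The exponents in Lemma~\ref{halving} do not depend on $\beta$. Hence, for small $\beta$, the conditional probability that $(H_{j+1},\Pi_{j+1})$ is not sound is still at most $C\Lambda e^{-cP_j}$.

In the same way, conditioning a Ber$(s)$ subset of $[n]$ to have size $k$ shows that $(H_1,\Pi_1)$ is sound except with probability $C\Lambda e^{-cP_1}$. The total failure probability is therefore at most $\sum_jC\Lambda\exp(-cP_j^2/(P_j+t))$. The quantity $P_j^2/(P_j+t)$ is at least $1$, and it at least doubles when $P_j$ doubles. So the sum is at most a constant times its term at $P_j=P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{law}]
We may assume that $n$ is large. Let $P$ be the largest power of $4$ such that $t=P^{3/2}\le\sqrt{\log n}$. Take $(H,\Pi)$ from Lemma~\ref{cascade} with $s=m/n$, and put $r=m-\rows(H)$.

Fix a prime field and $0\le u\le\log t$. Let $S$ be a uniform set of size $m-u$, and let $T=S\setminus\Omega$. Since $u\le\beta P$, the pair is sound for $S\cap\Omega$ except with probability $Ce^{-c\sqrt P}$. In that case
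\begin{equation}\label{dim}
v=r-u-|T|\in[0,P].
\end{equation}
Take $u=0$ for a moment. With positive probability, both \eqref{dim} and $\bigl||T|-st\bigr|\le P$ hold. Hence $|r-st|\le2P$, and Lemma~\ref{terminal} supplies $\Phi$ in time $2^{O(t^2)}=n^{O(1)}$. Define
\[
A=\begin{pmatrix}H&0\\U&\Phi\end{pmatrix},
\]
where the first $P$ rows of $U$ are the unit rows of the ports and its other rows are zero.

Condition on a value of $S\cap\Omega$ for which the pair is sound. Then $U$ maps $\ker H[S\cap\Omega]$ injectively onto a subspace $V$ of dimension $v$, supported on the first $P$ coordinates. The columns of $A[S]$ are independent exactly when those of $\Phi[T]$ are independent modulo $V$. By \eqref{dim}, $T$ is a uniform set of size $r-\dim V-u$. Lemma~\ref{terminal} gives the stated probability, with error $O(t^{-1/8}\log t)=O((\log n)^{-1/17})$.

For $u>\log t$, both the probability and the product are within this error of $1$, by monotonicity in $u$.
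\end{proof}

\section{Appendix}
\subsection{Remaining proofs}
\begin{proof}[Proof of Lemma~\ref{lower}]
Put $j=u+1$. Draw a uniform set $S'$ of $k-2j$ columns, and then two independent uniform $j$-subsets $X,X'$ of its complement. If the columns in $S'$ are independent, the quotient by their span has $2^{3j-1}$ elements. So the sums of the columns in $X$ and in $X'$ agree in the quotient with probability at least $2\cdot8^{-j}$. On the other hand, $\pp\{X=X'\}\le(j/(n-k))^j\le8^{-j}$. Hence $S'\cup X\cup X'$ is dependent with probability at least $8^{-j}$. Completing it at random to size $k$ gives a uniform $k$-set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{blocks}]
Let $I(T)$ index the rows of $G_b[T]$ that are independent of the rows above them. We recall the recursion of \cite[Lemma~1]{aw}. Since $G_b=G_{b/2}\otimes G_2$, the first $2i-2$ rows span the direct sum of the spans of the first $i-1$ rows of $G_{b/2}$ on the odd and on the even columns. If $y$ is row $i$ of $G_{b/2}$, the next two rows are $(y,y)$ and $(0,y)$. Let $T_1,T_2$ be the odd and even parts of $T$. Then $2i-1\in I(T)$ exactly when $i\in I(T_1)\cup I(T_2)$, and $2i\in I(T)$ exactly when $i\in I(T_1)\cap I(T_2)$. By induction, $I(T)$ is increasing in $T$ and does not depend on the field.

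Put $\rho_i(s)=\pp\{i\in I(T)\}$ and $\xi=2^{-b^{0.49}}$. For fixed $s$, there are $(s+o(1))b$ indices with $\rho_i(s)>1-\xi$, and $(1-s+o(1))b$ indices with $\rho_i(s)<\xi$ \cite{at}, \cite[Theorem~1]{aw}. Fix a finite grid in $[0,1]$ of mesh at most $\kappa/2$, and let $s^-\le s\le s^+$ be consecutive grid points.

The first $b/g$ rows of $G_b$ have the same span as the group indicators, over every field. If $J$ has rows, set these first rows aside. Among the other rows, put those with $\rho_i(s^-)>1-\xi$ in $Q$, discard those with $\rho_i(s^+)<\xi$, and put the rest in $Q'$. Then $Q'$ has at most $(\kappa/2+o(1))b$ rows, uniformly in $s$.

With probability at least $1-b\xi$, the set $I(T)$ contains all rows of $Q$ and no discarded row. Then (i) follows by considering the last nonzero entry of $\nu$. Also, $J,Q,Q'$ restricted to $T$ span the row space of $G_b[T]$, which has independent columns. This gives (ii). It remains to take $b$ large.
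\end{proof}

The next two proofs use two known explicit families of expanders.

\begin{itemize}
\item[(E1)] For fixed even $d\ge4$ and all large $N$, there is an explicit $d$-regular graph on $[N]$ whose nontrivial eigenvalues have absolute value at most $3\sqrt d$ \cite[Theorem~1.3]{alon}. By Chebyshev's inequality, a set of density at least $\gamma$ contains at least $\gamma d/2$ points of each neighborhood, except for a fraction at most $36/(\gamma d)$ of the neighborhoods.

\item[(E2)] Fix $\e'>0$ and a sufficiently large power of two $\tau$. For each power of two $N\ge\tau$, there are explicit maps $\psi_1,\dots,\psi_\Delta:[N]\to[N/\tau]$, with $\Delta\le\tau^{\e'}$ a power of $2$, such that $|\bigcup_i\psi_i(X)|\ge\frac34\Delta|X|$ whenever $|X|\le N/\tau^{1+\e'}$. These are the lossless expanders of \cite[Section~7]{crvw}, which have degree $\Delta=2^{O((\log\log\tau)^3)}$ and expand sets of size up to $\Omega(N/(\tau\Delta))$.
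\end{itemize}

\begin{proof}[Proof of Lemma~\ref{detect}]
We use two operations on lists. Both keep the entries in $\{0,1\}$.

\emph{Amplification.} Fix $\gamma>0$ and an even $d\ge108/\gamma$. Place the graph of (E1) on a long list. For each neighborhood $y^1,\dots,y^d$ and each $f:\{0,1\}^d\to\{0,1\}$, form the vector with entries $f(y^1_i,\dots,y^d_i)$. This multiplies the length of the list by $2^{2^d}$.

Suppose that a fraction at least $\gamma$ of the old list detects $v$. Then at least two thirds of the neighborhoods contain a vector that detects $v$. For such a neighborhood, sort the coordinates $i$ into classes by the pattern $(y^1_i,\dots,y^d_i)$. The sum of $v$ over some class is nonzero, so at least half of the functions $f$ give a vector detecting $v$. Hence at least a third of the new list detects $v$.

\emph{Pullback.} With the maps of (E2), form the vectors $y\circ\psi_i$ for $y\in\cL_{N/\tau}$ and $i\in[\Delta]$. Let $v\ne0$ have support $X$, with $|X|\le N/\tau^{1+\e'}$. By expansion, at least half of the pairs $(i,x)\in[\Delta]\times X$ share their image $\psi_i(x)$ with no other pair. So for at least half of the indices $i$, the vector of sums of $v$ over the fibers of $\psi_i$ is nonzero. Hence at least a sixth of the new list detects $v$.

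We prove (a) by a recursion in the style of Spielman \cite{spielman}. Let $C_1$ be the factor by which amplification with $\gamma=1/12$ lengthens a list. Fix $\tau\ge4C_1^2$ for which (E2) holds with $\e'=1/2$. The pullback of $\cL_{N/\tau}$ has length at most $C_0N/(2C_1)$, and it handles weights up to $N/\tau^{3/2}$. Larger weights are handled by amplifying the list of unit vectors with $\gamma=\tau^{-3/2}$. That list has length $C_2N$, where $C_2$ depends only on $\tau$.

Take $C_0\ge2C_1C_2$ to be a power of $2$. Repeat each of the two lists up to length $C_0N/(2C_1)$, and concatenate them. At least a twelfth of the result detects any given nonzero vector, and one amplification yields $\cL_N$. For $N$ below a threshold independent of $C_0$, use copies of $\{0,1\}^N$, enlarging $C_0$ if necessary.

For (b), we may assume that $M\ge R^\e$, since otherwise there is nothing to detect. Choose powers of two $N'\in[RM,2RM)$ and $\tau\in[R^{1+\e/2},2R^{1+\e/2})$, and let $\e'=\e/8$. For large $R$ we have
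\[
C_0N'\tau^{\e'-1}\le M,\qquad N'/\tau^{1+\e'}\ge M/R^\e.
\]
Take the pullback of $\cL_{N'/\tau}$ and restrict it to $N$ coordinates. Repeat it as often as fits in length $M$, and pad with zero vectors. The padding takes at most half of the list.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{spread}]
Put $d=\eta^{-3}$ and $j=\eta d/2$. We claim that there are $4d/\eta$ vectors in $\{0,1\}^d$, any $2d$ of which have rank greater than $d-j$ over every field. Choose them uniformly at random. If $2d$ given vectors have rank at most $d-j$ over a given field, then at least $d$ of them lie in the span of their predecessors, and each such span has codimension at least $j$. By (F2), this has probability at most $2^{2d-jd}$. By (F1), at most $d^d$ fields need to be considered. The claim follows, since $2^{4d/\eta}d^d2^{2d-jd}<1$ for small $\eta$. Such vectors can be found in constant time.

Place these vectors on each neighborhood of the graph of (E1) on $[P]$, with zeros elsewhere. A subspace $V$ of dimension at least $\eta P$ projects onto the full coordinate space of some set of at least $\eta P$ coordinates. All but a fraction $36\eta^2\le\eta/2$ of the neighborhoods contain at least $j$ of these coordinates. On such a neighborhood, the vectors that fail to detect $V$ have rank at most $d-j$. There are therefore fewer than $2d$ of them, which is a fraction at most $\eta/2$.
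\end{proof}

\begin{proof}[Proof of Lemma~\ref{terminal}]
Put $\e=t^{-1/8}$, and write $\Phi_i$ for the columns of $\Phi$. Call $T\subseteq[t]$ \emph{regular} if the following holds over every prime field, for every nonzero $w$ with $w\Phi[T]=0$:
\begin{itemize}
\item if $p\le t^{1/4}$, the average of $\exp(2\pi\sqrt{-1}\,w\cdot\Phi_i/p)$ over $i\notin T$ has modulus at most $\e$;
\item if $p>t^{1/4}$, then $w\cdot\Phi_i=0$ for at most a fraction $\e$ of the $i\notin T$.
\end{itemize}
Let $T$ be regular, and let $W$ be a subspace of dimension $d\ge1$ of the left kernel of $\Phi[T]$. Then
\begin{equation}\label{fraction}
\bigl|\pp_{i\notin T}\{\Phi_i\perp W\}-p^{-d}\bigr|\le\e.
\end{equation}
For small $p$ this follows by averaging the characters over $W$. For large $p$ both terms lie in $[0,\e]$.

We seek a matrix with two properties, where $\gamma_0>0$ is a small constant.
\begin{itemize}
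\item[(P1)] Over every field, each nonzero vector annihilated by the last $r-P$ rows has weight at least $\gamma_0t$.
\item[(P2)] For each $j\in[r-2P,r]$, at least a fraction $1-\e$ of the $j$-sets are regular.
\end{itemize}
Property (P1) and regularity for large $p$ are conditions on ranks of submatrices. By (F1), they need only be tested over $\QQ$ and for primes up to $t!$. For small $p$ we can enumerate all $w$. An exhaustive search for $\Phi$ therefore takes time $2^{O(t^2)}$.

\emph{Existence.} Draw $\Phi$ uniformly from $\{0,1\}^{r\times t}$. Consider first a uniform $0/1$ matrix with at most $t$ rows and with $\lambda\in[\alpha t/4,t]$ columns. For small $\gamma_0$, any set of at most $\gamma_0t$ of its rows is independent over all fields, except with probability $e^{-\Omega(t)}$. This follows from Lemma~\ref{sampling}, applied to the list of all $0/1$ vectors with $\gamma=1/2$ and $x=\lambda/16$, and a union bound over the sets of rows. Transposing gives (P1).

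Now fix $T$ with $|T|\in[r-2P,r]$, and reveal $\Phi[T]$. Except with probability $e^{-\Omega(t^{1/3})}$, its left kernel over every field has minimum weight at least $\gamma_0t$ and dimension at most $4P$. The bound on the weight was just proved. The bound on the dimension is Lemma~\ref{sampling} with $d_0=r$, $d_1=P$, $\gamma=1-2^{-P}$ and $x=P/4$. Condition on such a $\Phi[T]$. At least $\alpha t/2$ columns are still unrevealed.

Let $p\le t^{1/4}$, and let $w\neq0$ be in the left kernel. For a uniform $0/1$ column, the mean of the character has modulus
\[
\prod_l|\cos(\pi w_l/p)|\le e^{-\gamma_0t/p^2}\le\e/2.
\]
By Hoeffding's inequality, $w$ violates regularity with probability $e^{-\Omega(\e^2t)}=e^{-\Omega(t^{3/4})}$. There are at most $t^{P+1}=e^{O(t^{2/3}\log t)}$ pairs $(p,w)$, so a union bound applies.

Let $p>t^{1/4}$, and let $w$ have weight $\omega\ge\gamma_0t$. For a uniform $0/1$ column $y$, Fourier inversion and H\"older's inequality give the standard estimate
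\begin{equation}\label{lo}
\pp\{w\cdot y=0\}\le\frac1p\sum_{l=0}^{p-1}|\cos(\pi l/p)|^{\omega}\le\frac1p+O(\omega^{-1/2})\le\frac\e4.
\end{equation}
The final bound also holds over $\QQ$, by reducing $w$ modulo a large prime.

Suppose that regularity fails over such a field $\F$, and let $X$ be the set of outside columns orthogonal to the offending $w$. Choose $I\subseteq X$ with $|I|\le8P$ such that the columns in $T\cup I$ span those in $X$ over both $\F$ and $\QQ$. Either $\Phi[T\cup I]$ has rank less than $r$ over $\QQ$, and we replace $\F$ by $\QQ$, or $p$ is exceptional for $\Phi[T\cup I]$. So once $I$ is fixed and $\Phi[I]$ is revealed, at most $t^2+1$ fields remain to be considered.

In each of these fields the span of $\Phi[T\cup I]$ is a fixed proper subspace. By \eqref{lo}, each remaining column lies in it independently with probability at most $\e/4$. Since $P=o(\e t)$, a failure requires a fraction at least $\e/2$ of them to do so, which has probability $e^{-\Omega(t^{3/4})}$. There are $e^{O(t^{2/3}\log t)}$ choices of $I$, so a union bound applies again.

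Thus each $T$ is regular except with probability $e^{-\Omega(t^{1/3})}$. By Markov's inequality, (P2) holds with probability $1-o(1)$.

\emph{The probability of independence.} Fix $\Phi$ satisfying (P1) and (P2), and put $r'=r-\dim V$. Order the columns at random, and let $q_j$ be the probability that the first $j$ are independent modulo $V$. Let $r-2P\le j<r'$. The annihilator of $V$ and the first $j$ columns has dimension at least $r'-j$, with equality when these columns are independent modulo $V$. By (P2) and \eqref{fraction},
\begin{equation}\label{recursion}
q_{j+1}=q_j\bigl(1-p^{-(r'-j)}\bigr)+O(\e).
\end{equation}
For the same reason, column $j+1$ lies in the span of $V$ and the first $j$ columns with probability at most $2^{-(r'-j)}+2\e$.

If the first $j+1$ columns are dependent modulo $V$, then by (P1) a dependency involves at least $\gamma_0t$ of them. Given the set of these columns, the last one is involved with probability at least $\gamma_0$. Hence
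\[
\gamma_0(1-q_{j+1})\le2^{-(r'-j)}+2\e.
\]
Taking $j+1=r'-\log t$ gives $q_{r'-\log t}=1-O(\e)$. At most $\log t$ applications of \eqref{recursion} now yield
\[
q_{r'-u}=\prod_{i=u+1}^{\log t}(1-p^{-i})+O(\e\log t).
\]
The omitted factors change the product by at most $1/t$.
\end{proof}

\end{document}
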